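# The MCA Correction Filter Loses Its Gain Before It Loses Its Phase

Claude

*Autonomous unpublished manuscript*

**Abstract**—The multichannel autofocus (MCA) algorithm for synthetic aperture radar (SAR) seeks an all-pass correction filter. It computes an unconstrained singular vector and keeps only its Fourier phase. We ask whether this vector is close to all-pass, and whether it needs to be. We answer both questions for an $M\times N$ Gaussian speckle image in which a band of consecutive rows, a fixed fraction of the image, has relative power $1-\gamma$ bounded away from zero. The limit is $M\to\infty$ with $\gamma^2N=M^\alpha$, $\alpha>0$. For $\alpha>1$ the singular vector converges to the true filter. For $\alpha<1$ it concentrates on $M^{\alpha+o(1)}$ consecutive pulses and becomes orthogonal to every all-pass filter. Its phase nevertheless remains asymptotically correct at every pulse as long as $\alpha>2/3$. This exponent is sharp: for $\alpha<2/3$, every tap of the residual blur tends to zero.

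**Index Terms**—SAR autofocus, eigenvalue relaxation, eigenvector localization, Perron–Frobenius theory, signal subspace methods.

## I. INTRODUCTION

The MCA algorithm of Morrison, Do and Munson [1] restores a SAR image in two steps. It first finds the unit-norm filter that leaves the least energy in a known low-return region. It then discards the Fourier magnitude of that filter. With exactly zero rows and a unique solution, the second step only removes a scale factor. With noise, one might expect MCA to work just when the singular vector is close to the true filter, so that the second step is a small adjustment.

We show that this expectation is wrong. Over a polynomially wide range of parameters, the singular vector has vanishing correlation with the true filter, and yet the second step recovers the true filter from it. We determine the exponents at both ends of this range for Gaussian speckle with a noise floor and a wide, sharp-edged band of low-return rows.

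Liu, Wiesel and Munson [2], [3] treat MCA as an eigenvalue relaxation of a constant-modulus program and propose alternatives to it. Li, Lee and Bresler prove identifiability [4] and eigenvector error bounds [5] for related calibration problems with generic or Gaussian sensing matrices. Entrywise normalization of an eigenvector is also standard in phase synchronization [6], where the sharp analyses [7], [8] concern nearly flat eigenvectors. Closest in spirit is Zhang [8], who uses the positivity of a Perron vector to show that small gain fluctuations are harmless.

Localization of eigenvectors is familiar as a way for spectral methods to fail [9]. It has also been studied for operators with power-law couplings [10], [11]. We know of no earlier threshold for recovering phases from a localized eigenvector. Complex Perron–Frobenius theorems have been obtained from invariant cones [12] and from a spectral gap [13]. We need a version without a gap, and prove one by De Giorgi's truncation method.

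Section II states the model and the result. Section III collects estimates on the MCA matrix. Section IV proves that the phase survives, Section V that the gain localizes, and Section VI that the phase is eventually lost.

## II. PROBLEM SETUP

### A. Notation

Pulses (cross-range frequencies) are indexed by $\mathbb Z_M$, and $|j-k|$ is circular distance. An *arc* is a set of consecutive pulses. Let $\omega=e^{-2\pi i/M}$ and $F_{km}=\omega^{km}/\sqrt M$. We write $\langle a,b\rangle=a^Hb$ and $\langle d\rangle=1+|d|$, and $\circ$ is the entrywise product. For an arc $I$, $G_I$ consists of the rows of the data $G$ in $I$, and $H_I$ is a principal submatrix of $H$. Vectors on $I$ are extended by zero.

The symbols $\lesssim$ and $\asymp$ hide constants. We write $X\prec Y$ if $\Pr(|X|>M^{t}Y)\le M^{-t'}$ for all fixed $t,t'>0$ and all large $M$, uniformly in any indices. "With high probability" means with probability tending to one. Two standard facts are used.

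**(F1)** If $X$ is a polynomial of bounded degree in Gaussian variables and $y$ is deterministic, then $X\prec y$, $\ \mathbb E|X|\prec y$ and $(\mathbb E|X|^2)^{1/2}\prec y$ are equivalent. This follows from the equivalence of all moments of such polynomials [14, Ch. 5], with the Markov and Paley–Zygmund inequalities.

**(F2)** Let $P,P'$ be centered circular Gaussian laws whose covariances have spectra in a fixed compact subset of $(0,\infty)$ and differ by $O(M^{-\varepsilon})$ in Frobenius norm. Then $P'(\mathcal A)\le 2P(\mathcal A)+M^{-10}$ for all events $\mathcal A$ and large $M$. Indeed, $\log(dP'/dP)$ is a quadratic polynomial with mean and variance $O(M^{-2\varepsilon})$ under $P'$, so (F1) applies.

### B. Problem Description

Let $\mathcal L=\{l_0,\dots,l_0+R-1\}$ be the low-return rows, taken modulo $M$. The pixels $g[m,n]$ are independent centered circular Gaussians, with variance $1-\gamma$ for $m\in\mathcal L$ and variance $1$ otherwise. For fixed $c_0>0$ and $\alpha>0$ we assume
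$$c_0\le\rho:=R/M\le1-c_0,\qquad 0<\gamma\le1-c_0,\qquad \nu:=\gamma^2N=M^\alpha. \tag{1}$$
Since defocusing is unitary, this includes a scene that vanishes on $\mathcal L$ and is observed in white noise. In that case $\gamma=\mathrm{SNR}/(1+\mathrm{SNR})$.

Put $G=Fg$ and $\Pi=F\,\mathrm{diag}(1_{\mathcal L})F^H$. Then $\Pi_{jj}=\rho$, and for $j\ne k$,
$$\Pi_{jk}=\frac{\omega^{l_0(j-k)}-\omega^{(l_0+R)(j-k)}}{M(1-\omega^{j-k})},\qquad |\Pi_{jk}|\le\frac1{2|j-k|}. \tag{2}$$
A filter with frequency response $u$ leaves energy $N\langle u,Bu\rangle$ in $\mathcal L$, where
$$B=\frac1N\sum_nB_n,\qquad B_n(j,k)=\overline{G_{jn}}\,\Pi_{jk}\,G_{kn}.$$
Thus the DFT of the MCA singular vector [1, eq. (20)] is a unit eigenvector $u$ for the least eigenvalue of $B$. The correction applied in [1, eq. (18)] is $z_j=u_j/|u_j|$, with $z_j=1$ if $u_j=0$.

A phase error multiplies $G$ by a diagonal unitary and $u$ by its inverse [1, Prop. 2]. We therefore take the phase error to be zero, so that the true frequency response is constant.

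### C. Main Result

**Theorem 1 (Gain and phase thresholds):** Assume the model above with (1), and fix $\eta>0$. With high probability, every choice of $u$ satisfies the following.

**(a)** If $\alpha>1$, then $\max_j|\sqrt M u_j-c|\le\eta$ for some $|c|=1$. If $\alpha<1$, then an arc of at most $\nu M^\eta$ pulses carries at least $1-\eta$ of the energy of $u$. In this case also $\|u\|_\infty^2\le M^\eta/\nu$ and $\|u\|_1\le\eta\sqrt M$.

**(b)** If $\alpha>2/3$, then $u$ has no zero entry, and all its phases lie in an interval of length $M^\eta\nu^{-1/2}\max(1,M/\nu)$.

**(c)** If $\alpha<2/3$, then $\max_s\big|M^{-1}\sum_jz_j\omega^{js}\big|\le\eta$.

The ratio $\|u\|_1/\sqrt M$ is the largest correlation of $u$ with an all-pass filter. The length in (b) bounds the relative error of the restored image, up to a global phase. The sums in (c) are the taps of the residual blur, which has unit energy.

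For example, take a square image with contrast $\gamma=M^{-b}$. The singular vector is localized for every $0<b<1/2$. MCA restores the image for $b<1/6$ and fails for $1/6<b<1/2$.

A heuristic explains the exponent. Two smooth unit vectors of width $\nu$ at distance $r$ are coupled by a real mean term of size $\nu/r^2$ and a complex random term of size $1/(r\sqrt\nu)$. The tail of $u$ inherits the phase of its core while the first term dominates, which is for $r\ll\nu^{3/2}$.

## III. GENERAL PROPERTIES OF THE MCA MATRIX

### A. Mean and Fluctuation

The columns of $G$ are independent with covariance $I-\gamma\Pi$. Hence
$$H:=\frac{B-(1-\gamma)\rho I}{\gamma}=\Lambda+\Xi,\qquad \Xi=\sum_n\xi_n,\qquad \xi_n=\frac{B_n-\mathbb EB_n}{\gamma N},$$
where $\langle v,\Lambda v\rangle=\frac12\sum_{j,k}|\Pi_{jk}|^2|v_j-v_k|^2$. The matrix $\Lambda$ is circulant. Its eigenvalues are $|\mathcal L\setminus(\mathcal L+s)|/M=\min(|s|,R')/M$, with $R'=\min(R,M-R)$.

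A quadratic form in a circular Gaussian vector of covariance at most $I$ has variance at most the squared Frobenius norm of its matrix. So, for deterministic $Y$,
$$\mathbb E\Big|\sum_{p,q}Y_{pq}\xi_n(p,q)\Big|^2\le\frac{\|\Pi\circ Y\|_F^2}{N\nu}. \tag{3}$$
The substitution $g[m,n]\mapsto\overline{g[2l_0+R-1-m,n]}$ preserves the law of $g$ and conjugates each $B_n$. Therefore $(\xi_n)$ and $(\overline{\xi_n})$ have the same law.

A *scale* is a number $S=2^{-r}M\le M/8$ with $r$ an integer. All scales below are at least a fixed positive power of $M$. For $x\in\mathbb Z_{M/S}$, the hat function $\theta_x(j)=(1-|j-xS|/S)_+$ is supported on the *cell* $I_x=\{j:|j-xS|<S\}$, and $\sum_x\theta_x=1$.

Fix a small $\varepsilon>0$ and a scale $\ell\asymp\min(M,\nu M^{-2\varepsilon})$. Set
$$A=\Lambda+I/\ell,\qquad K_0=A^{-1},\qquad \|v\|_A^2=\langle v,Av\rangle,\qquad d_{jk}=1+|j-k|/\ell .$$
For bounded $O(1/\ell)$-Lipschitz $\theta$, hats at any scale $S\ge\ell$, and any set $X$ of cells,
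$$\|\theta v\|_A\lesssim\|v\|_A,\qquad \sum_x\|\theta_xv\|_A^2\lesssim\|v\|_A^2,\qquad \Big\|\sum_{x\in X}\theta_xv\Big\|_A^2\le4\sum_{x\in X}\|\theta_xv\|_A^2. \tag{4}$$
The first two bounds follow from the product rule and $\sum_r r^{-2}\min(1,r^2/\ell^2)\lesssim1/\ell$. The third holds because at most four cells meet a given pair of pulses.

**Proposition 1 (Mean resolvent):** We have $d_{jk}^{-2}\lesssim K_0(j,k)\lesssim d_{jk}^{-2}\log M$, and
$$\|v\|^2\le\ell\|v\|_A^2,\qquad \|v\|_\infty\prec\|v\|_A. \tag{5}$$
If $f$ is supported in a cell $I_y$ of scale $\ell$, then
$$\|\theta_xK_0f\|_A\prec\langle x-y\rangle^{-2}\|K_0f\|_A. \tag{6}$$

*Proof:* Let $D=M/\ell$ and $\psi(s)=1/(\min(s,R')+D)$, so that $K_0(r,0)=\sum_{s\in\mathbb Z_M}\psi(|s|)\omega^{sr}$. All entries are at most $K_0(0,0)\lesssim\log M$. This gives the second bound in (5), and the first is immediate.

The second differences $q_t=\psi(t-1)-2\psi(t)+\psi(t+1)$ are nonnegative, and $\psi(s)=\psi(R')+\sum_{t=1}^{R'}q_t(t-s)_+$. Thus, for $r\ne0$,
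$$K_0(r,0)=\sum_{t=1}^{R'}q_t\,\frac{\sin^2(\pi tr/M)}{\sin^2(\pi r/M)}.$$
The upper bound follows from $\sum q_t\le D^{-2}$. For the lower bound, use $q_t\gtrsim D^{-3}$ for $t\le D$, together with $\sum_{t\le D}\sin^2(\pi tr/M)\gtrsim D\min(1,|r|^2/\ell^2)$.

Now let $v=K_0f$ with $\|v\|_A=1$, and pick $k\in I_y$. The matrix $A$ has nonpositive off-diagonal entries and positive row sums, so it obeys the maximum principle. Both $Av$ and $AK_0e_k$ vanish off $I_y$, and $K_0e_k\gtrsim1$ on $I_y$. Comparing the real and imaginary parts of $v$ with $K_0e_k$ gives $|v_p|\lesssim\|v\|_\infty K_0(p,k)\prec d_{pk}^{-2}$.

For $|x-y|\le1$, (6) follows from (4). Otherwise $\langle\theta_x^2v,Av\rangle=0$, so
$$\|\theta_xv\|_A^2=\tfrac12\sum_{p,q}|\Pi_{pq}|^2(\theta_x(p)-\theta_x(q))^2\,\overline{v_p}v_q\lesssim\sum_{p\in I_x}\sum_q\frac{|v_p||v_q|}{(\ell+|p-q|)^2}\prec\langle x-y\rangle^{-4}.\quad∎$$

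### B. Coupling Between Subapertures

For $S\ge\ell$ define
$$w_S(d)=(\ell/S)\langle d\rangle^{-2}+\nu^{-1/2}\langle d\rangle^{-1}.$$
In each term of a convolution, one argument is at least half the total distance. Hence, on $\mathbb Z_{M/S}$,
$$\textstyle\sum_dw_S(d)\prec\ell/S+\nu^{-1/2},\qquad w_S*w_S\prec(\ell/S+\nu^{-1/2})\,w_S. \tag{7}$$

**Proposition 2 (Block estimates):** Let $I,I'$ be arcs of length at most $10S$ at distance $dS$. The following bounds hold simultaneously for all $a,b$ supported in $I,I'$, respectively. If $S=\ell$,
$$|\langle a,\Xi b\rangle|\prec\nu^{-1/2}\big(\sqrt\ell\,\langle d\rangle^{-2}+\langle d\rangle^{-1}\big)\|a\|_A\|b\|_A. \tag{8}$$
This also holds for each fixed partial sum of the $\xi_n$, and for a single $\xi_n$ with an extra factor $N^{-1/2}$. If $S\ge\ell$ and $\Theta$ is deterministic with $|\Theta_{jk}|\lesssim\min(1,|j-k|/S)$,
$$|\langle a,(H\circ\Theta)b\rangle|\prec w_S(d)\,\|a\|_A\|b\|_A. \tag{9}$$

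*Proof:* For deterministic $Y$, applying (3) to each entry gives
$$\mathbb E\|K_0^{1/2}(\Xi\circ Y)K_0^{1/2}\|_F^2\le K_0(0,0)^2\,\|\Pi\circ Y\|_F^2/\nu .$$
By (F1), $|\langle a,(\Xi\circ Y)b\rangle|\prec\nu^{-1/2}\|\Pi\circ Y\|_F\|a\|_A\|b\|_A$. Partial sums and single terms are treated in the same way.

For $Y=1_{I\times I'}$, (2) bounds $\|\Pi\circ Y\|_F$ by $O(\sqrt\ell)$, and by $O(1/d)$ when $d\ge1$. This proves (8). For $Y=\Theta\circ1_{I\times I'}$ the bound is $O(1/\langle d\rangle)$. Finally, the row and column sums of $|\Lambda\circ Y|$ are $\prec S^{-1}\langle d\rangle^{-2}$. With (5), this proves (9). ∎

Summing over cells with (4) gives, for all $a,b$,
$$|\langle a,\Xi b\rangle|\prec M^{-\varepsilon}\|a\|_A\|b\|_A,\qquad |\langle a,(H\circ\Theta)b\rangle|\prec(\ell/S+\nu^{-1/2})\|a\|_A\|b\|_A. \tag{10}$$
Let $E_0$ be the least eigenvalue of $H$. By (10), and by testing with a constant vector, we may assume
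$$A/2\preceq H+I/\ell\preceq2A,\qquad -\tfrac1{2\ell}\le E_0\le\tfrac1\ell,\qquad \|u\|_A^2\le4/\ell. \tag{11}$$

*Proof of Theorem 1(a) for $\alpha>1$:* For small $\varepsilon$ we have $\ell\asymp M$. Comparing $u$ with the constant unit vector and using (10) gives $\langle u,\Lambda u\rangle\prec M^{-1-\varepsilon}$. On vectors of mean zero, $\Lambda\succeq I/M$. By (5), $u$ therefore differs from its mean by $\prec M^{-1/2-\varepsilon/2}$ in every entry. ∎

## IV. RECOVERY OF THE PHASE

In this section $\alpha>2/3$, and $\varepsilon$ is so small that $M/(\ell\sqrt\nu)\lesssim M^{-\varepsilon}$. The vector $u$ is a leading eigenvector of $K=(H+I/\ell)^{-1}$. We show that the entries of $K$ are nearly positive, and that this forces the phases of $u$ to agree.

### A. Entries of the Resolvent

**Proposition 3 (Near positivity):** With high probability, $d_{jk}^{-2}\lesssim\operatorname{Re}K_{jk}\le M$ for all $j,k$. Moreover, $\operatorname{Im}K_{jk}\prec\nu^{-1/2}d_{jk}^{-1}$.

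*Proof:* Use cells of scale $\ell$, and put $[v]_j=\max_x\langle x-j/\ell\rangle^2\|\theta_xv\|_A$. By Proposition 1, $[K_0e_j]_j\prec1$ and $|v_k|\prec d_{jk}^{-2}[v]_j$.

Since $d\le M/\ell$, the factor in (8) is $O(M^{-\varepsilon}\langle d\rangle^{-2})$. Write $K_0\Xi v=\sum_{y,y'}K_0\theta_y\Xi\theta_{y'}v$, and note that $\|K_0f\|_A=\sup_a|\langle a,f\rangle|/\|a\|_A$. Then (4), (6) and (8) give $[K_0\Xi v]_j\prec M^{-\varepsilon}[v]_j$, simultaneously for all $v$.

Consequently $K=\sum_m(-1)^mK_m$ with $K_m=(K_0\Xi)^mK_0$. Outside an event of superpolynomially small probability,
$$|K_m(j,k)|\le M^{-m\varepsilon/2}d_{jk}^{-2}\qquad\text{for all }m\ge1.$$
This proves the bounds on the real part. It also shows that only boundedly many $m$ matter for the imaginary part.

We prove $\operatorname{Im}K_m(j,k)\prec\nu^{-1/2}d_{jk}^{-1}$ by induction on $m$, allowing any partial sum of the $\xi_n$ in place of $\Xi$. The matrix $K_0$ is real. For $m\ge1$, the variable $X=\operatorname{Im}K_m(j,k)$ has mean zero by conjugation symmetry. Let $X_n$ be $X$ with $\xi_n$ deleted. The Efron–Stein inequality [15] gives $\mathbb EX^2\le\sum_n\mathbb E(X-X_n)^2$. By (F1), it suffices to show
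$$X-X_n\prec(N\nu)^{-1/2}d_{jk}^{-1}. \tag{12}$$

Expand $K_m$ in $\xi_n$. Terms with two or more factors $\xi_n$ are $\prec N^{-1}d_{jk}^{-2}$, which suffices because $\nu\le N$.

A term with one factor has the form $\langle a,\xi_nb\rangle$. Here $a=K_{m'}e_j$ and $b=K_{m''}e_k$ are formed without column $n$, and $m',m''<m$. Write $a=a'+ia''$ and $b=b'+ib''$ with real vectors, and condition on the other columns.

By induction, $a''_p\prec\nu^{-1/2}d_{jp}^{-1}$, while $b_q\prec d_{qk}^{-2}$. Also $\sum_p|\Pi_{pq}|^2d_{jp}^{-2}\lesssim d_{jq}^{-2}$ by (2). Hence
$$\sum_{p,q}|a''_p|^2|\Pi_{pq}|^2|b_q|^2\prec(\ell/\nu)\,d_{jk}^{-2}.$$
By (3) and (F1), $\langle a'',\xi_nb\rangle$ obeys the bound in (12). So does $\langle a',\xi_nb''\rangle$.

It remains to treat $\operatorname{Im}\langle a',\xi_nb'\rangle$. By (3), its conditional variance is at most $\Omega(a',b')^2/(N\nu)$, where
$$\Omega(a,b)=\|\Pi\circ(ab^T-ba^T)\|_F .$$
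The identity $a_pb_q-b_pa_q=(a_p-a_q)b_q+a_q(b_q-b_p)$ and (5) give $\Omega(a,b)\prec\|a\|_A\|b\|_A$. For vectors supported in cells $x,y$ with $|x-y|\ge3$, (2) and (5) give the additional factor $\langle x-y\rangle^{-1}$. Decomposing $a'$ and $b'$ into cells,
$$\Omega(a',b')\prec\sum_{x,y}\langle x-j/\ell\rangle^{-2}\langle x-y\rangle^{-1}\langle y-k/\ell\rangle^{-2}\prec d_{jk}^{-1}.$$
This proves (12). ∎

### B. Phases of the Leading Eigenvector

**Proposition 4 (Phase bound without a spectral gap):** Let $K=P+iJ$ be an $M\times M$ Hermitian matrix, with $P$ and $J$ real. Suppose $0<p_0\le P_{jk}\le p_1$ and $J_{jk}^2\le q_0P_{jk}$ for all $j,k$, where $q_0>0$. If
$$\vartheta:=8\sqrt{q_0/p_0}\,\lceil\log_2(8Mp_1/p_0)\rceil\le\tfrac12,$$
then every leading eigenvector of $K$ has nonzero entries whose phases lie in an interval of length $\vartheta$.

*Proof:* Call a vector *narrow* if its entries are nonzero and its phases $\phi_j$ lie in a real interval of length $1$. Let $(a_je^{i\phi_j})$ be a narrow leading eigenvector of $P+i\tau J$ for some $\tau\in[0,1]$. Normalize it so that $a_j>0$ and $\sum a_j=1$.

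The hypotheses give $|J_{jk}|\le P_{jk}/4$, so the eigenvalue $\lambda$ is at most $2Mp_1$. Multiply row $j$ of the eigenvalue equation by $e^{-i\phi_j}$. Its real part gives $\lambda a_j\ge(\cos1-\frac14)p_0$, and so
$$a_j\ge p_0/(8Mp_1). \tag{13}$$
Multiply its imaginary part by $a_j\zeta_j$, where $\zeta_j=(\phi_j-t)_+$. Summing and symmetrizing,
$$\sum_{j,k}a_ja_kP_{jk}\sin(\phi_j-\phi_k)(\zeta_j-\zeta_k)=\tau\sum_{j,k}a_ja_kJ_{jk}\cos(\phi_j-\phi_k)(\zeta_j-\zeta_k).$$
Let $\mathcal D=\sum_{j,k} a_ja_kP_{jk}(\zeta_j-\zeta_k)^2$ and $\mu(t)=\sum_{\phi_j>t}a_j$. The left side is at least $\mathcal D/2$. By Cauchy–Schwarz, the right side is at most $(2q_0\mu(t)\mathcal D)^{1/2}$. Thus $\mathcal D\le8q_0\mu(t)$.

If $\mu(t)\le\frac12$, the pairs with exactly one phase above $t$ give $\mathcal D\ge p_0\sum_j a_j\zeta_j^2\ge p_0\sigma^2\mu(t+\sigma)$. With $\sigma=4\sqrt{q_0/p_0}$ we obtain
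$$\mu(t+\sigma)\le\mu(t)/2 .$$
Start at a weighted median of the phases. By (13), $\mu$ vanishes after $\lceil\log_2(8Mp_1/p_0)\rceil$ steps. The same argument applies below the median. The phases therefore span at most $\vartheta$.

It remains to show that every leading eigenvector is narrow. Consider the pairs $(\tau,v)$ in which $v$ is a unit leading eigenvector of $P+i\tau J$. This set is compact and projects onto $[0,1]$ with connected fibers, so it is connected. The narrow pairs form an open subset because $\vartheta<1$, and a closed subset by (13). They form a nonempty subset by Perron's theorem at $\tau=0$. ∎

*Proof of Theorem 1(b):* By Proposition 3, we can apply Proposition 4 with $p_0\asymp(\ell/M)^2$, $p_1=M$ and $q_0=M^\varepsilon/\nu$. Then $\vartheta\lesssim M^{1+\varepsilon/2}\log M/(\ell\sqrt\nu)$, which tends to zero. Since $M/\ell\lesssim M^{2\varepsilon}\max(1,M/\nu)$, the claim follows for small $\varepsilon$. ∎

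## V. LOCALIZATION OF THE GAIN

Now let $\alpha<1$, so that $\ell\asymp\nu M^{-2\varepsilon}$. Use cells of scale $S\asymp\nu M^{8\varepsilon}$, with $\varepsilon$ so small that $S\le M^{1-\varepsilon}$ and $\nu^{-1/2}\le\ell/S$. Put
$$\Gamma=M^{-6\varepsilon}/\nu,\qquad \beta=\Gamma\ell\asymp M^{-8\varepsilon},\qquad Q=H-E_0I .$$
Note that $\ell/S\asymp M^{-2\varepsilon}\beta$. The next proof combines an estimate of Wegner type [16] with the IMS localization formula [17].

**Proposition 5 (A single preferred subaperture):** On an event of high probability there is a cell $x_*$ such that
$$\langle v,Qv\rangle\ge\tfrac18\beta\|v\|_A^2\quad\text{whenever $v=0$ on }I_{x_*-1}\cup I_{x_*}\cup I_{x_*+1}, \tag{14}$$
$$\|\theta_xu\|_A\prec\beta^{-1}\ell^{-1/2}w_S(x-x_*)\quad\text{whenever }|x-x_*|\ge3. \tag{15}$$

*Proof:* Let $\mu_x$ be the least eigenvalue of $B_{I_x}$. It is almost surely positive, since $|I_x|\le R$ makes $\Pi_{I_x}$ a nonsingular Vandermonde Gram matrix. Define
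$$X_x=\log\min_{|y-x|\ge2}\mu_y-\log\mu_x .$$
Cells with $X_x>0$ are pairwise adjacent, so there are at most two of them.

Multiplying $G_{I_x}$ by $e^{-t/2}$ adds exactly $t$ to $X_x$. It changes the covariance of $G$ by $O(t\sqrt{NS})$ in Frobenius norm. Let $\kappa=2\gamma\Gamma/c_0^2$. For $t=k\kappa$ with $1\le k\le M^\varepsilon$, this change is $O(M^{-\varepsilon})$. By (F2),
$$\Pr(0\le X_x<\kappa)\le2\Pr\big(k\kappa\le X_x<(k+1)\kappa\big)+M^{-10}.$$
Summing over $k$ and $x$ gives $\sum_x\Pr(0\le X_x<\kappa)\lesssim M^{-\varepsilon}$.

Let $x_*$ minimize $\mu_x$. With high probability $X_{x_*}\ge\kappa$, and $\mu_{x_*}\ge c_0^2/2$ by (11). For $|y-x_*|\ge2$ we then have $\mu_y\ge\mu_{x_*}+\gamma\Gamma$, and hence $Q_{I_y}\succeq\Gamma I$.

The functions $\chi_x=\sin(\pi\theta_x/2)$ satisfy $\sum\chi_x^2=1$. With $\Theta_{jk}=\frac12\sum_x(\chi_x(j)-\chi_x(k))^2$,
$$\langle v,Qv\rangle=\sum_x\langle\chi_xv,Q\chi_xv\rangle+\langle v,(H\circ\Theta)v\rangle.$$
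For $v$ as in (14), (10) gives $\langle v,Qv\rangle\ge\Gamma\|v\|^2-o(\beta)\|v\|_A^2$. By (11), also $\langle v,Qv\rangle\ge\frac12\|v\|_A^2-\frac2\ell\|v\|^2$. Adding $\beta/2$ times the second inequality to the first proves (14).

Let $m_x=\|\theta_xu\|_A$. Since $Qu=0$, we have $Q\theta_xu=[H,\theta_x]u$, and this commutator has the form treated in (9). For $|x-x_*|\ge3$, (14) yields
$$\beta m_x^2\lesssim\langle\theta_xu,[H,\theta_x]u\rangle\prec m_x\sum_yw_S(x-y)\,m_y .$$
Let $\Psi$ be the maximum of $m_x/w_S(x-x_*)$ over these $x$. By (7) and (11), $\beta\Psi\prec\ell^{-1/2}+(\ell/S)\Psi$. The last term can be absorbed on the left, which proves (15). ∎

*Proof of Theorem 1(a) for $\alpha<1$:* By (4), (5) and (15), the energy of $u$ outside an arc of length $6S$ is $\prec\beta^{-2}\sum_dw_S(d)^2\lesssim M^{-4\varepsilon}$. Cauchy–Schwarz on this arc and on its complement gives $\|u\|_1=o(\sqrt M)$. Finally, $\|u\|_\infty^2\prec1/\ell$ by (5) and (11). ∎

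## VI. LOSS OF THE PHASE

Let $\alpha<2/3$. Fix $\delta>0$ with $3\alpha/2+8\delta\le1$ and $\delta\le\alpha/10$. Keep the setting of Section V, with $\varepsilon$ much smaller than $\delta$. We write $X\lessapprox Y$ for $X\le M^{C\varepsilon}Y$, where $C$ is an absolute constant. The estimates of Sections VI-A to VI-C hold on one event of high probability. Choose a scale $T\asymp\nu M^\delta$.

We show that a distant entry $u_j$ is essentially a function of the data near $j$ and the data near $x_*$. These two sets of data are nearly independent.

### A. The Core of the Filter

Divide the cells into groups of $T/S$ consecutive cells. Let $u^{(y)}$ be the sum of $\theta_xu$ over group $y$, and let $y_*$ be the group containing $x_*$. Since $w_S(dT/S)\lesssim(S/T)w_T(d)$ for $d\ge1$, (4) and (15) give
$$\|u^{(y)}\|_A\lessapprox\nu^{-1/2}M^{-\delta/2}w_T(y-y_*),\qquad|y-y_*|\ge2. \tag{16}$$
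The sum $u^\circ$ of the remaining three groups is supported in an arc $W$ of length at most $4T$, determined by $y_*$. By (7), $\|u-u^\circ\|_A\lessapprox\nu^{-1/2}M^{-3\delta/2}$.

Let $\mathcal V_W$ be the span of the eigenvectors of $H_W$ with eigenvalue at most $2/\ell$. This space depends only on $G_W$. By (11), its elements satisfy $\|v\|_A^2\le6\|v\|^2/\ell$. By (5), the projection onto it has diagonal entries $\prec1/\ell$, so $\dim\mathcal V_W\lessapprox M^\delta$.

Let $v'$ be the component of $u^\circ$ orthogonal to $\mathcal V_W$. For $\lambda>2/\ell$ we have $\lambda+1/\ell\le3(\lambda-E_0)$. Using (11) and $Qu=0$,
$$\|v'\|_A^2\lesssim\langle v',Qv'\rangle\le\langle u^\circ,Qu^\circ\rangle=\langle u-u^\circ,Q(u-u^\circ)\rangle\lesssim\|u-u^\circ\|_A^2.$$

Let $\mathcal N_W$ consist of the pairs $(E,v)$ with $E\in M^{-10}\mathbb Z\cap[-1/\ell,1/\ell]$ and $v$ in an $M^{-2}$-net of $\{v\in\mathcal V_W:\frac12\le\|v\|\le1\}$. The net can be chosen from $G_W$ alone, with $|\mathcal N_W|\le\exp(M^{2\delta})$. Some pair in $\mathcal N_W$ satisfies
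$$0\le E_0-E\le M^{-10},\qquad\|u^\circ-v\|_A\lessapprox\nu^{-1/2}M^{-3\delta/2}. \tag{17}$$

### B. Distant Pulses

Call $j$ *far* if $r=\operatorname{dist}(j,W)\ge M^{1-\delta}$. For such $j$, let $U=U_j=\{k:|k-j|<T\}$. Let $\chi$ be the trapezoidal cutoff supported in $U$ that equals $1$ for $|k-j|\le T/2$. Define
$$h=(H_U-EI)^{-1}e_j,\qquad b=\chi h,\qquad \hat u_j=-\langle b,Hv\rangle.$$

**Proposition 6 (Local representation):** For the pair in (17) and every far $j$,
$$|u_j-\hat u_j|\le M^{-\delta/3}/r,\qquad\|b\|_A\lessapprox1,\qquad\|b\|^2\gtrsim\ell.$$

*Proof:* By (14), $H_U-EI$ is positive definite. With (5), $\beta\|h\|_A^2\lesssim|h_j|\prec\|h\|_A$. Thus $\|h\|_A\lessapprox1$ and $\|b\|_A\lessapprox1$. Next,
$$u_j=\langle h,(H-EI)\chi u\rangle=\langle h,[H,\chi]u\rangle+O(M^{-9}).$$
Since $\chi u^\circ=0$, the core contributes $-\langle b,Hu^\circ\rangle$. By (9), (16) and (7), the other groups contribute $\lessapprox\nu^{-1/2}M^{-3\delta/2}w_T(r/T)$ in total. By (9) and (17), replacing $u^\circ$ by $v$ costs the same amount. Because $r\ge\nu^{3/2}$, we have $w_T(r/T)\lesssim\nu^{1/2}M^\delta/r$. The total error is therefore $\lessapprox M^{-\delta/2}/r$.

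For the lower bound, let $\varphi=K_0e_j$ and $h^\circ=(H_U+I/\ell)^{-1}e_j$. Proposition 1 gives $\|\varphi\|^2\gtrsim\ell$ and $\|(1-\chi)\varphi\|_A\prec\ell/T$. For $a$ supported in $U$, (10) gives
$$\langle a,(A+\Xi)(h^\circ-\chi\varphi)\rangle=\langle a,A(1-\chi)\varphi\rangle-\langle a,\Xi\chi\varphi\rangle\prec M^{-\varepsilon}\|a\|_A.$$
Taking $a=h^\circ-\chi\varphi$ shows that $\|h^\circ-\varphi\|\prec M^{-\varepsilon}\sqrt\ell$. Since $E\ge-1/\ell$, diagonalizing $H_U$ gives $\|h\|\ge\|h^\circ\|\gtrsim\sqrt\ell$.

Finally, $a=h-b$ satisfies $\langle a,(H-EI)a\rangle=-\langle a,[H,\chi]h\rangle$. By (14) and (9), $\|a\|_A\lessapprox M^{-\delta}$. Hence $\|h-b\|=o(\sqrt\ell)$. ∎

### C. The Two Edges of the Low-Return Region

For $a$ supported in an arc of length at most $4T$, let $\mathcal E(a)$ be the $2\times N$ matrix with entries $\sum_p\omega^{-lp}a_pG_{pn}$, where $l\in\{l_0,l_0+R\}$. Call $a$ *regular* if
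$$\mathcal E(a)\mathcal E(a)^H\succeq\tfrac12c_0N\|a\|^2I .$$
We claim that all such $a$ with $\|a\|_A^2\le M^\delta\|a\|^2/\nu$ are regular. This covers $\mathcal V_W$ and the vectors $b$ of Proposition 6.

Since $I-\gamma\Pi\succeq c_0I$, the mean of $\mathcal E\mathcal E^H/N$ is at least $c_0\big(\|a\|^2-|\sum_p\omega^{Rp}|a_p|^2|\big)I$. The part of $a$ in Fourier modes $|s|<R'/2$ is orthogonal to its own modulation by $\omega^{Rp}$. The rest of $a$ has norm $O(\|a\|_A)$. So the subtracted term is $o(\|a\|^2)$.

For the fluctuation, repeat the proof of Proposition 2 with $\Pi$ replaced by a matrix of unimodular entries. It bounds the deviation of each entry of $\mathcal E\mathcal E^H/N$ from its mean by $\prec N^{-1/2}T\|a\|_A^2\lesssim\nu^{-1/2}M^{2\delta}\|a\|^2$, simultaneously in $a$. This proves the claim.

We also use the standard Gaussian bound $\|G_I\|^2\le C_1(N+T)$ for $|I|\le4T$. It fails with probability exponentially small in $N$ [18, Ch. 4].

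### D. Decoupling

*Proof of Theorem 1(c):* Fix a deterministic candidate for $W$. Redefine $\mathcal N_W$ to be empty if its size bound fails, if one of its vectors is not regular, or if the norm bound on $G_W$ fails.

Call a far $j$ *admissible* for $E$ if $h$ exists, $b$ is regular, $b$ obeys the lower bound of Proposition 6, and $G_U$ obeys the norm bound. Given $E$, this property depends only on $G_U$. With high probability, all far $j$ are admissible for the true $W$ and the pair in (17).

Let $\Delta=\lceil M^{1-3\delta}\rceil$ and $m=\lfloor M/\Delta\rfloor$. Fix $0\le j_0<\Delta$, and let $\mathcal J$ be the set of far pulses among $j_0,j_0+\Delta,\dots,j_0+(m-1)\Delta$. Compare the joint law of $G_W$ and $(G_{U_j})_{j\in\mathcal J}$ with the product of the marginal laws. By (2), their covariances differ in Frobenius norm by
$$O(\sqrt\nu\,mT/\Delta)=O(M^{3\alpha/2+7\delta-1})=O(M^{-\delta}). \tag{18}$$
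We first work under the product law, conditionally on $G_W$, with $(E,v)\in\mathcal N_W$ fixed.

We have $\hat u_j=-\operatorname{tr}Z/(\gamma N)$, where
$$Z=G_U^H\,\mathrm{diag}(b)^H\,\Pi_{UW}\,\mathrm{diag}(v)\,G_W .$$
On $U\times W$, the denominator in (2) has modulus $\asymp r$ and varies by $O(T)$. Freezing it turns $Z$ into $\mathcal E(b)^H\mathrm{diag}(1,-1)\,\mathcal E(v)$ divided by a number of modulus $\asymp r$. The error in operator norm is $O\big((N+T)Tr^{-2}\|b\|\|v\|\big)$, which is $o(N\|b\|\|v\|/r)$. For admissible $j$, regularity therefore gives
$$\|Z\|\gtrsim N\sqrt\ell/r. \tag{19}$$

Replace $G_U$ by $G_UO$, where $O$ is an independent Haar unitary of order $N$. This preserves the product law. It leaves $H_U$, $b$ and admissibility unchanged, and it replaces $Z$ by $O^HZ$. For fixed $Z\ne0$ and $0<t<1$,
$$\Pr\big(|\operatorname{tr}O^HZ|\le t\|Z\|/\sqrt N\big)\lesssim\sqrt t. \tag{20}$$
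To see this, expand the trace using the singular value decomposition of $Z$. The first term is $\|Z\|$ times an entry of a Haar unitary. Its modulus exceeds $\|Z\|\sqrt{t/N}$ with probability at least $1-t$. Given that modulus and the other terms, its phase is uniform. This proves (20).

Set $\zeta_j=\hat u_j/|\hat u_j|$ if $j$ is admissible and $r|\hat u_j|>M^{-\delta/4}$, and set $\zeta_j=0$ otherwise. By (19), $\|Z\|/(\gamma N^{3/2})\gtrsim M^{-\varepsilon}/r$. So (20) shows that $j$ is admissible with $\zeta_j=0$ only with probability $o(1)$.

The $\zeta_j$ are independent. They are also centered, because $G_U\mapsto-G_U$ reverses the sign of $\hat u_j$. By Hoeffding's inequality, outside probability $O\big(M\exp(M^{2\delta}-c\eta^2m)\big)$, the following hold for all $(E,v)\in\mathcal N_W$ and all $s$:
$$\Big|\sum_{j\in\mathcal J}\zeta_j\omega^{js}\Big|\le\eta m,\qquad\#\{j\in\mathcal J\text{ admissible}:\zeta_j=0\}\le\eta m. \tag{21}$$
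Here $m\asymp M^{3\delta}$. By (18) and (F2), (21) fails under the true law with probability $O(M^{-10})$. It therefore holds with high probability for all of the at most $M^2$ choices of $W$ and $j_0$.

Now take the true $W$ and the pair in (17). Whenever $\zeta_j\ne0$, Proposition 6 gives $z_j=\zeta_j+o(1)$. The sets $\mathcal J$ are disjoint and cover all but $o(M)$ pulses. Summing (21) over $j_0$ gives $|M^{-1}\sum_jz_j\omega^{js}|\le2\eta+o(1)$ for every $s$. Since $\eta$ is arbitrary, the proof is complete. ∎

## VII. CONCLUSION

In the speckle model (1), the two steps of MCA have different thresholds. The singular vector stops resembling the true filter at $\gamma^2N=M^{1+o(1)}$, but its phase is lost only at $\gamma^2N=M^{2/3+o(1)}$. Between these points, almost all pulses are corrected using entries that together carry a vanishing share of the vector's energy. A strongly uneven gain is therefore not, by itself, evidence that autofocus has failed.

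The results are asymptotic and do not describe the critical windows. They also do not cover smoothly tapered antenna patterns, a bounded number of low-return rows, or a vanishing noise floor. Theorem 1(c) concerns MCA itself and makes no claim about estimators that enforce the all-pass constraint from the start.
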